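# Uniform Sampling Along the Reachable Tube: Worst-Case Limits for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random control can make the state of a system uniformly distributed on its reachable set at one prescribed time. We ask how close a single random control can come to doing this at all times. We consider controllable linear systems with $d\ge2$ states and $m\le d$ inputs, started at the origin, with a symmetric convex control set. In the worst case, the smallest achievable ratio between the $L_2$ energy of the state density and that of the uniform density lies between $(d/e)^d$ and $(Cd)^d$. The constant $C$ is universal, so the upper bound does not depend on the horizon or the dynamics. For Shannon entropy we also determine the role of the number of inputs: the worst-case deficit is $\frac d2\log(md)+O(d\log\log d)$. For nonlinear systems no horizon-independent bound exists, even in one dimension.

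## I. Introduction

Safety requirements usually concern a whole trajectory. The object to be sampled is then the reachable tube, that is, the family of reachable sets over a time interval. Simulating an ensemble of trajectories produces samples at every time, and one would like all of these samples to be well spread.

Randomly chosen controls need not spread the state well, which has motivated optimized sampling [3]. Elamvazhuthi and Shivakumar [1] pose uniform sampling at the final time as an optimal transport problem. They prove that an exactly uniform terminal law is feasible. They also show that it is approached by penalizing the $L_2$ energy of the terminal density, which they discretize by the blob method [2]. Liu et al. [4], [5] bound the number of independent endpoints needed to recover a reachable set. These results concern one time.

This paper determines how far the feasibility theorem of [1] extends from one time to all times. The obstruction we find applies to every law on controls, so no change of penalty, kernel or particle number removes it. We know of no earlier bounds for this problem.

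The closest earlier idea is the comparison of peak and RMS gains by Boyd and Doyle [6]. For a stable, time-invariant system of order $d$ with one input and one output, the ratio of these gains is at most $2d+1$. Separated time constants are the classical way to make the ratio large, and our examples borrow that device. Our upper bounds need a time-varying counterpart of the inequality, which we prove.

### Contribution

The first two items concern the linear systems described in the abstract.

1. **Lower bounds:** We construct stable systems for which every random control has a time-averaged entropy deficit of at least $d\log d-O(d)$. With a single input, a deficit of $\frac d2\log d-O(d)$ can still be forced.
2. **Matching upper bounds:** Every system admits a random control whose state density is at most $(Cd)^d$ times the uniform density at all times. For Shannon entropy, the bounds match to leading order for every $m\le d$.
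3. **A time-varying gain inequality:** Replacing the blocks of a causal system of order $d$ by their Frobenius norms increases its $\ell_2$ gain by a factor of at most $300d$.
4. **A nonlinear example:** For a scalar control-affine system, the unavoidable deficit grows linearly with the horizon.

## Notation

We write $C$ for universal constants, $\lambda$ for Lebesgue measure, $|\cdot|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. A convex set $K$ has support function $h_K$ and Gaussian mean width $w(K)=\mathbb E\,h_K(\gamma)$, where $\gamma$ is a standard Gaussian vector. The norm with unit ball $U$ is $\|\cdot\|_U$.

Let $K$ be compact with $\lambda(K)>0$, and let $\mu$ be a probability measure on $K$ with density $\rho$. Define
$$
D_1(\mu|K)=\int\rho\log(\lambda(K)\rho),\qquad D_2(\mu|K)=\log\Big(\lambda(K)\int\rho^2\Big),\qquad D_\infty(\mu|K)=\log\big(\lambda(K)\|\rho\|_\infty\big).
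$$
All three are $+\infty$ if $\mu$ has no density. They are the Rényi divergences of $\mu$ from the uniform law on $K$. They satisfy $0\le D_1\le D_2\le D_\infty$ and are jointly lower semicontinuous in the two measures under narrow convergence, and $D_1$ is convex [9]. For any probability density $f$, Gibbs' inequality gives
$$
D_1(\mu|K)\ge\log\lambda(K)+\int\log f\,d\mu. \tag{1}
$$

## II. Problem Formulation and Solution

Consider a control system started at the origin, with controls in
$$
\mathcal U=\{u\in L^2(0,T;\mathbb R^m): u(t)\in U\text{ a.e.}\}.
$$
Let $E_t(u)$ be the state at time $t$, and let $R_t=E_t(\mathcal U)$ be the reachable set. A law $\mathbb P\in\mathcal P(\mathcal U)$ induces the state laws $\mu_t=(E_t)_\#\mathbb P$.

**Problem 1.** For $\alpha\in\{1,2,\infty\}$, determine
$$
\inf_{\mathbb P\in\mathcal P(\mathcal U)}\ \sup_{0<t\le T}D_\alpha(\mu_t|R_t). \tag{2}
$$

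The quantity $e^{D_2}$ is the $L_2$ penalty of [1] divided by its value at the uniform law. By [1], the value of (2) would be zero if the supremum were restricted to $t=T$.

The minimum-energy ensemble of [1] does not solve Problem 1. Take $\dot x=-x+u$ with $|u|\le1$. A target $x$ is reached by applying $u=\pm1$ during the last $-\log(1-|x|)$ time units, and the mean of this duration over $R_T$ is at most $1$. The minimum-energy ensemble therefore satisfies $\mathbb E\int_0^Tx^2\le\mathbb E\int_0^Tu^2\le1$. For large $T$, it stays near the origin most of the time. In contrast, a constant control drawn uniformly from $[-1,1]$ gives a uniform state at every time.

We study the following class of systems.

**Assumption 1 (Linear dynamics).** The system is $\dot x=Ax+Bu$, $x(0)=0$, with $x\in\mathbb R^d$, $d\ge2$, $1\le m\le d$ and $(A,B)$ controllable. The set $U\subset\mathbb R^m$ is compact and convex, has nonempty interior, and satisfies $U=-U$.

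Each $R_t$, $t>0$, is then a convex body. Let $\Pi_\alpha(d,m)$ be the supremum of (2) over all such systems and all horizons $T$.

## Gaussian Relaxation

We first work with controls that are constant on the intervals $I_1,\dots,I_n$ of a time grid. Put
$$
G_i=\int_{I_i}e^{-As}B\,ds,\qquad X_j=\sum_{i\le j}G_iu_i,\qquad K_j=\sum_{i\le j}G_iU. \tag{3}
$$
Up to an invertible linear map, $X_j$ is the state at the $j$th grid time and $K_j$ is the corresponding reachable set. Our estimates hold for arbitrary matrices $G_i\in\mathbb R^{d\times m}$ and do not depend on $n$.

We relax the constraint $u_i\in U$ to a constraint on covariances. Let $\mathcal C=\operatorname{conv}\{uu^\top:u\in U\}$. Let $\mathcal S$ be the compact convex set of positive semidefinite block matrices $\Gamma$ such that $\Gamma_{ii}\preceq S_i$ for some $S_i\in\mathcal C$. For a centered Gaussian vector $(\xi_1,\dots,\xi_n)$ with covariance $\Gamma\in\mathcal S$, write
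$$
\Sigma_j=\operatorname{Cov}\Big(\sum_{i\le j}G_i\xi_i\Big).
$$
We will find one $\Gamma$ that makes every $\Sigma_j$ large, and then saturate the $\xi_i$ to obtain admissible controls.

## III. Main Results

**Theorem III.1.** *There is a universal constant $C$ such that the following hold for $d\ge2$ and $1\le m\le d$.*

*(i) For each $\alpha\in\{1,2,\infty\}$,*
$$
\Pi_\alpha(d,m)\le d\log d+Cd\qquad\text{and}\qquad \Pi_\alpha(d,d)\ge d\log d-d.
$$

*(ii) For Shannon entropy,*
$$
\frac d2\log\frac{md}{\log 2m}-Cd\ \le\ \Pi_1(d,m)\ \le\ \frac d2\log\big(d(m+\log d)\big)+Cd.
$$
*For systems in which $U$ is a box, the upper bound can be replaced by $\frac d2\log(d\log 2d)+Cd$.*

*The lower bounds remain valid if the supremum over $t$ in (2) is replaced by the time average.*

The lower bounds are proved in Sec. IV. The upper bounds follow from the next three propositions and the limiting argument in the Appendix.

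**Proposition III.2 (Gain inequality).** *Let $G_i\in\mathbb R^{d\times m}$, $F_l\in\mathbb R^{d\times d}$ and $j_l\in\{1,\dots,n\}$, where $1\le i\le n$ and $l$ ranges over a finite set. Let $H$ have blocks $H_{li}=F_lG_i$ for $i\le j_l$, and $H_{li}=0$ otherwise. Then*
$$
\big\|\,(|H_{li}|_F)_{l,i}\,\big\|\le300\,d\,\|H\|.
$$

*Proof.* By homogeneity, assume $\|H\|<1$. It suffices to show that $\sum_{l,i}b_l|H_{li}|_Fa_i\le300d$ for unit vectors $a,b$ with positive entries.

**Step 1: a monotone path of matrices.** List the inputs $i$ and outputs $l$ in one sequence, with $i$ before $l$ exactly when $i\le j_l$. Since $\|H\|<1$, the quadratic form
$$
\eta^{-1}|x_0|^2+\sum_i|v_i|^2-\sum_l\Big|F_l\Big(x_0+\sum_{i\le j_l}G_iv_i\Big)\Big|^2
$$
is positive definite in $(x_0,v)$ for small $\eta>0$. The same holds for its truncation to any initial segment of the sequence.

Define $W\succ0$ by letting $x^\top W^{-1}x$ be the minimum of the truncated form, subject to the current state $x_0+\sum G_iv_i$ being $x$. This is the required supply of Willems [7]. Appending an input adds $G_iG_i^\top$ to $W$. Appending an output subtracts $F_l^\top F_l$ from $W^{-1}$.

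Assign consecutive subintervals of $[0,1]$ to the terms of the sequence, with length $a_i^2/2$ for input $i$ and $b_l^2/2$ for output $l$. Interpolate $W$ linearly on input intervals and $W^{-1}$ linearly on output intervals. Extend $W$ by constants outside $[0,1]$. The resulting path $W_s$ is continuous, positive definite and nondecreasing. Set
$$
k(s,t)^2=\operatorname{tr}\Big(\frac{dW_s}{ds}\cdot\Big(-\frac{dW_t^{-1}}{dt}\Big)\Big),\qquad k\ge0.
$$
For $i\le j_l$, the integral of $k$ over the rectangle belonging to $(i,l)$ is $\frac12b_l|H_{li}|_Fa_i$. It remains to prove
$$
\iint_{s<t}k\le150\,d. \tag{4}
$$

**Step 2: reduction to $d$ scalar functions.** For $J=[s,t]$, let $\theta(J)\in(0,1]^d$ list the squared singular values of $W_t^{-1/2}W_s^{1/2}$ in decreasing order. Let $\pi_r(\theta)$ be the probability that at least $r$ of $d$ independent events, with probabilities $\theta_1,\dots,\theta_d$, occur. Such counts are familiar from determinantal processes [12]. Write $\pi_r(J)=\pi_r(\theta(J))$. Then
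$$
\sum_{r=1}^d\pi_r(J)=\operatorname{tr}(W_sW_t^{-1}). \tag{5}
$$
We claim that, for adjacent intervals $J,J'$,
$$
\pi_r(J\cup J')\le\pi_r(J)\,\pi_r(J'). \tag{6}
$$

The matrices $W_t^{-1/2}W_s^{1/2}$ multiply under concatenation of intervals. By Horn's singular value inequality [10], the vector $\log\theta(J\cup J')$ is majorized by $\log\theta(J)+\log\theta(J')$. Direct differentiation gives
$$
(\theta_1\partial_1-\theta_2\partial_2)\pi_r=(\theta_1-\theta_2)\Pr(\text{exactly }r-1\text{ of the events }3,\dots,d\text{ occur}).
$$
By symmetry and the Schur–Ostrowski criterion [10], $\pi_r$ is Schur convex as a function of $\log\theta$. Hence $\pi_r(J\cup J')\le\pi_r(\theta(J)\theta(J'))$, where the product is coordinatewise.

The right side is the probability that, for two independent families of events, at least $r$ indices succeed in both. That requires at least $r$ successes in each family, which proves (6).

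**Step 3: a scalar estimate.** The function $\varphi(p)=1-\sqrt p+\sqrt{1-p}$ decreases from $2$ to $0$ on $[0,1]$. It satisfies
$$
\sqrt{p-q}\le4\big(\varphi(q)-\varphi(p)\big)\qquad\text{for }0\le q\le p^2. \tag{7}
$$
Indeed, for $q<p$ we have $\varphi(q)-\varphi(p)\ge(p-q)/\big(2\sqrt{\min(p,1-q)}\big)$. If $p\le\frac12$, then $p\le2(p-q)$. If $p\ge\frac12$, then $p-q\ge(1-p)/2$, so $1-q\le3(p-q)$.

Split $J=[x,x+3\Delta]$ into consecutive thirds $J_1,J_2,J_3$. By (6), we may apply (7) with $p=\max_i\pi_r(J_i)$ and $q=\pi_r(J)$. This gives
$$
\sqrt{\pi_r(J_2)-\pi_r(J)}\le4\sum_{i=1}^3\big[\varphi(\pi_r(J))-\varphi(\pi_r(J_i))\big].
$$
Put $\Phi(\Delta)=\int_{\mathbb R}\varphi(\pi_r([x,x+\Delta]))\,dx$. The integrand vanishes when the interval misses $[0,1]$, so $0\le\Phi(\Delta)\le2(1+\Delta)$. Integrating and telescoping in $\Delta$ yields
$$
\int_0^1\!\!\int_{\mathbb R}\sqrt{\pi_r(J_2)-\pi_r(J)}\,dx\,\frac{d\Delta}\Delta
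\le12\int_0^1\frac{\Phi(3\Delta)-\Phi(\Delta)}\Delta\,d\Delta
\le12\int_1^3\frac{\Phi(\Delta)}\Delta\,d\Delta\le75. \tag{8}
$$

**Step 4: summation.** Put $x_i=x+i\Delta$. Then
$$
\iint_{J_1\times J_3}k^2=\operatorname{tr}\big((W_{x_1}-W_{x_0})(W_{x_2}^{-1}-W_{x_3}^{-1})\big)
\le\operatorname{tr}(W_{x_1}W_{x_2}^{-1})-\operatorname{tr}(W_{x_0}W_{x_3}^{-1}).
$$
By (5) and Cauchy–Schwarz,
$$
\iint_{J_1\times J_3}k\le\Delta\sum_{r=1}^d\sqrt{\pi_r(J_2)-\pi_r(J)}.
$$
Integrate this against $\Delta^{-2}\,dx\,d\Delta$ over $\mathbb R\times(0,1)$. By (8), the right side contributes at most $75d$. On the left, each pair $0\le s<t\le1$ receives the weight
$$
\int_0^1\frac{(\Delta-|t-s-2\Delta|)_+}{\Delta^2}\,d\Delta=\log\frac{27}{16}>\frac12 .
$$
This proves (4). ∎

The next step is a duality argument of the kind used in Pietsch factorization [8].

**Proposition III.3 (One covariance for all times).** *There is $\Gamma\in\mathcal S$ such that, for all $j$ and all $F\in\mathbb R^{d\times d}$,*
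$$
w(FK_j)^2\le(300d)^2\operatorname{tr}(F\Sigma_jF^\top). \tag{9}
$$

*Proof.* Each inequality (9) is affine in $\Gamma$. By compactness and the minimax theorem, it suffices to satisfy any given finite convex combination of them. Both sides are homogeneous of degree two in $F$, so the weights can be absorbed into the matrices. Thus, given finitely many pairs $(j_l,F_l)$, we must show that
$$
\sum_lw(F_lK_{j_l})^2\le(300d)^2V,\qquad V=\max_{\Gamma\in\mathcal S}\operatorname{tr}(H\Gamma H^\top),
$$
with $H$ as in Proposition III.2.

The constraints $\Gamma_{ii}\preceq S_i$ satisfy Slater's condition, because $\mathcal C$ contains a positive definite matrix. Hence there are multipliers $\Lambda_i\succeq0$ such that, with $\Lambda=\operatorname{diag}(\Lambda_i)$,
$$
\operatorname{tr}\big((H^\top H-\Lambda)\Gamma\big)+\sum_i\operatorname{tr}(\Lambda_iS_i)\le V\qquad\text{for all }\Gamma\succeq0,\ S_i\in\mathcal C.
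$$
It follows that $H^\top H\preceq\Lambda$ and $\sum_ic_i\le V$, where $c_i=\max_{u\in U}u^\top\Lambda_iu$. We may assume $\Lambda\succ0$, by adding a multiple of the identity that is sent to zero at the end.

The set $U$ lies in the ellipsoid $\{u:u^\top\Lambda_iu\le c_i\}$. Mean width is additive under Minkowski sums, so
$$
w(F_lK_{j_l})\le\sum_{i\le j_l}\sqrt{c_i}\,\big|F_lG_i\Lambda_i^{-1/2}\big|_F.
$$
Apply Proposition III.2 to $H\Lambda^{-1/2}$, whose norm is at most $1$. The sum over $l$ of the squares of the right side is then at most $(300d)^2\sum_ic_i$. ∎

For the next statement, put $\tau=\sqrt m$. If $U$ is a box, one may instead take $\tau=\sqrt{2\log 2m}$.

**Proposition III.4 (Admissible controls).** *For each of the two bounds below, there is a random $(u_1,\dots,u_n)\in U^n$ such that the law $\nu_j$ of $X_j$ satisfies that bound for every $j$ with $\lambda(K_j)>0$:*
$$
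D_\infty(\nu_j|K_j)\le d\log(Cd),\qquad D_1(\nu_j|K_j)\le d\log\Big(C\sqrt d\,\big(\tau+\sqrt{\log2d}\big)\Big).
$$

*Proof.* Let $\xi$ be Gaussian with the covariance from Proposition III.3. Since $q^\top\Gamma_{ii}q\le h_U(q)^2$ for all $q$, we have $\|\Gamma_{ii}^{1/2}v\|_U\le|v|$. Thus $\|\xi_i\|_U$ is a $1$-Lipschitz function of a standard Gaussian vector in $\mathbb R^m$, and its mean is at most $\tau$. Gaussian concentration [11] gives $\Pr(\|\xi_i\|_U>\tau+r)\le e^{-r^2/2}$. Hence
$$
\mathbb E(\|\xi_i\|_U-\tau-r)_+\le e^{-r^2/2}\qquad(r\ge1). \tag{10}
$$

**Step 1: saturation.** Fix $r\ge1$ and set
$$
\kappa=2(\tau+r),\qquad \chi(v)=\frac{v}{\max(1,\|v\|_U)},\qquad u_i=\chi(\xi_i/\kappa)\in U.
$$
The radial retraction $\chi$ is $2$-Lipschitz for $\|\cdot\|_U$. So $\chi-\mathrm{id}$ is $3$-Lipschitz, and it vanishes on $U$.

Fix $j$ with $\lambda(K_j)>0$. Rank-one choices of $F$ in (9) show that $\Sigma_j\succ0$. Take $F=\Sigma_j^{-1/2}$, so that $w(FK_j)\le300d^{3/2}$. Urysohn's inequality [11] states that $\lambda(K)\le\lambda(B_2^d)\,(w(K)/\mathbb E|\gamma|)^d$, where $B_2^d$ is the Euclidean unit ball. It gives
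$$
\lambda(K_j)\det F\le(C\sqrt d)^d. \tag{11}
$$
Put $\ell_i=\max_{u\in U}|FG_iu|$. Since $\ell_i\le\sqrt{\pi/2}\,w(FG_iU)$, we have $\sum_{i\le j}\ell_i\le400d^{3/2}$. Call $\xi$ *good for $j$* if
$$
\sum_{i\le j}\ell_i\big(2\|\xi_i\|_U/\kappa-1\big)_+\le\tfrac16 .
$$
This is a convex condition on $\xi$. By (10) and Markov's inequality, it fails with probability at most
$$
\eta=2400\,d^{3/2}e^{-r^2/2}.
$$

**Step 2: a density bound on the good event.** The vector $y=F\sum_{i\le j}G_i\xi_i$ is standard Gaussian. Write $\xi_i=\psi_iy+\zeta_i$, with $\zeta$ independent of $y$. Then $\psi_i\psi_i^\top\preceq\Gamma_{ii}$, so $\|\psi_iv\|_U\le|v|$. For fixed $\zeta$, the good values of $y$ form a convex set, and
$$
\kappa FX_j=y+\kappa\sum_{i\le j}FG_i\,(\chi-\mathrm{id})\Big(\frac{\psi_iy+\zeta_i}\kappa\Big).
$$
Differentiate the second term along a segment in this convex set. Only indices with $\|\xi_i\|_U\ge\kappa$ contribute, and their weights $\ell_i$ sum to at most $\frac16$. The second term is therefore $\frac12$-Lipschitz on the good set.

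Consequently, the map $y\mapsto\kappa FX_j$ has a $2$-Lipschitz inverse there. The density of $y$ is at most $(2\pi)^{-d/2}\le2^{-d}$. So the law of $X_j$, restricted to the good event, has density at most $\kappa^d\det F$. By (11), this is at most
$$
M/\lambda(K_j),\qquad M=(C\kappa\sqrt d)^d.
$$

**Step 3: removing the bad event.** Assume $\eta\le\frac12$. Take independent copies $u^{(1)},u^{(2)},\dots$ of the control above and use the control $\sum_{k\ge1}2^{-k}u^{(k)}$. It is admissible by convexity, and it does not depend on $j$.

Let $N$ be the index of the first copy that is good for $j$. Then $\Pr(N=k)\le\eta^{k-1}$ and $\mathbb EN\le2$. Given $N=k$, the copies remain independent, and the $k$th summand of the state has density at most $2^{kd+1}M/\lambda(K_j)$. The same bound then holds for the whole state.

Choose $r$ so that $\eta=\frac12$. Then $r\le C\sqrt{\log 2d}$, and convexity of $D_1$ gives
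$$
D_1(\nu_j|K_j)\le\mathbb E\log(2^{Nd+1}M)\le\log M+(2d+1)\log2 .
$$
Alternatively, choose $r$ so that $\eta=2^{-d-1}$. Then $\kappa\le C\sqrt d$, and
$$
e^{D_\infty(\nu_j|K_j)}\le\sum_{k\ge1}\eta^{k-1}2^{kd+1}M=2^{d+2}M\le(Cd)^d .\qquad ∎
$$

*Remark III.5.* Symmetry of $U$ is not needed for a horizon-independent bound. A convex body $U$ with centroid $c$ satisfies $c+U_0\subset U\subset c+(m+1)U_0$, where $U_0=(U-U)/(m+1)$. Using only controls in $c+U_0$ adds at most $d\log(m+1)$ to the general upper bounds.

## IV. Examples

The first two examples prove the lower bounds in Theorem III.1. In both, different modes can be driven one after another to reach a large set at any chosen time. They cannot all be kept large throughout an interval. Both examples have $T=1$.

### A. First-Order Lags with a Shared Actuator

For large $L$, consider
$$
\dot x_j=a_j(u_j-x_j),\qquad a_j=L^{2j},\qquad 1\le j\le d,\qquad \sum_j|u_j|\le1.
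$$
The windows $[L^{-2j-1},L^{-2j+1}]$ have disjoint interiors and lie in $[0,1/L]$. Hence, for $t\ge1/L$,
$$
h_{R_t}(q)=\int_0^t\max_j|q_j|a_je^{-a_js}\,ds\ge c_L\sum_j|q_j|,\qquad c_L=e^{-1/L}-e^{-L}.
$$
So $R_t\supset[-c_L,c_L]^d$. On the other hand, Young's convolution inequality shows that every trajectory satisfies
$$
\int_0^1\sum_j|x_j|\,dt\le\int_0^1\sum_j|u_j|\,dt\le1 .
$$
Apply (1) with $f(x)=(d/2)^d\exp(-d\sum_j|x_j|)$ and integrate over $[1/L,1]$. For every $\mathbb P$,
$$
\int_0^1D_1(\mu_t|R_t)\,dt\ge(1-1/L)\,d\log(c_Ld)-d.
$$
Letting $L\to\infty$ proves the lower bound in Theorem III.1(i).

### B. A Bank of Damped Oscillators

Let $n=\lfloor d/2\rfloor$, and let $U$ be the unit $\ell_1$ ball in $\mathbb R^m$. For $m=1$ this is the interval $[-1,1]$. Assign each $j\le n$ a channel $c(j)\le m$, with at most $2d/m$ indices per channel. Consider
$$
\dot z_j=(\mathrm i\omega_j-a_j)z_j+a_ju_{c(j)},\qquad z_j\in\mathbb C,\qquad a_j=2^jd.
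$$
Here $\omega_j=\omega\sigma_j$, where the positive numbers $\sigma_j$ are rationally independent. The eigenvalues are distinct and every mode is excited, so the system is controllable.

We use a consequence of Weyl's equidistribution theorem and the Arzelà–Ascoli theorem. For a uniformly bounded, uniformly Lipschitz family of functions $g(t,\vartheta)$ on a compact interval times the $n$-torus,
$$
\int g(t,\omega_1t,\dots,\omega_nt)\,dt\longrightarrow\int\mathbb E_\vartheta\,g(t,\vartheta)\,dt\qquad(\omega\to\infty), \tag{12}
$$
uniformly over the family. Here the $\vartheta_j$ are independent uniform angles.

**The reachable sets are large.** For $t\ge1/d$ and $q\in\mathbb C^n$,
$$
h_{R_t}(q)\ge\int_0^{1/d}\max_c\Big|\sum_{c(j)=c}a_je^{-a_js}\operatorname{Re}(\bar q_je^{\mathrm i\omega_js})\Big|\,ds.
$$
By Jensen's inequality, the angular average of the integrand is at least $\frac2\pi a_je^{-a_js}|q_j|$ for each $j$. Use this bound on the window $[1/a_j,2/a_j]$. These windows have disjoint interiors, and $\frac2\pi(e^{-1}-e^{-2})>\frac18$. By (12), for large $\omega$ we get $h_{R_t}(q)\ge\frac18\sum_j|q_j|$ for all $q$. Thus $R_t$ contains the polydisc of radius $\frac18$, and
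$$
\lambda(R_t)\ge(\pi/64)^n\qquad(t\ge1/d). \tag{13}
$$

**Every trajectory is small on average.** Put
$$
y_j=e^{-\mathrm i\omega_jt}z_j,\qquad p_j=(|y_j|^2+n^{-2})^{1/2},\qquad v_j=y_j/p_j.
$$
We have $|y_j|\le1$ and $|\dot y_j|\le2a_j$. So the $v_j$ are Lipschitz, uniformly in $\omega$ and in the control, and $|v_j|\le1$. Moreover,
$$
\dot p_j/a_j=-|y_j|^2/p_j+u_{c(j)}\operatorname{Re}(v_je^{\mathrm i\omega_jt}).
$$
Since $p_j(1)\ge p_j(0)$ and $|y_j|^2/p_j\ge|z_j|-1/n$, summing and integrating gives
$$
\int_0^1\sum_j|z_j|\,dt\le1+\int_0^1\max_c\Big|\sum_{c(j)=c}\operatorname{Re}(v_je^{\mathrm i\omega_jt})\Big|\,dt.
$$
With independent angles, each inner sum has at most $2d/m$ independent centered terms bounded by $1$. By Hoeffding's lemma, the expected maximum is at most $2\sqrt{(d/m)\log2m}$. By (12), for large $\omega$ every trajectory satisfies
$$
\int_0^1\sum_j|z_j|\,dt\le2+2\sqrt{(d/m)\log 2m}\le5\sqrt{(d/m)\log2m}. \tag{14}
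$$

**The entropy deficit.** Let $b=\sqrt{md/\log2m}$, and apply (1) with $f(z)=\prod_j\frac{b^2}{2\pi}e^{-b|z_j|}$. By (13), for $t\ge1/d$,
$$
D_1(\mu_t|R_t)\ge2n\log b-n\log128-b\,\mathbb E\sum_j|z_j(t)|.
$$
Integrating and using (14) gives, for every $\mathbb P$,
$$
\int_0^1D_1(\mu_t|R_t)\,dt\ge d\log b-Cd.
$$

If $d$ is odd, append the state $\dot x_d=-x_d+u_1$, which preserves controllability. The length of the fiber of $R_t$ over $z$ is concave on a convex body of dimension $d-1$. Its maximum is therefore at most $d$ times its mean. By the data processing inequality for relative entropy, the lower bound decreases by at most $\log d$. This proves the lower bound in Theorem III.1(ii).

### C. A Nonlinear System with an Attractor

Consider
$$
\dot x=(1-x)(x+1+u),\qquad |u|\le1,\qquad x(0)=0.
$$
Trajectories are nondecreasing and stay in $[0,1)$, so the vector fields can be cut off to meet the growth assumption of [1]. The constant controls $\pm1$ show that the interval $R_t$ contains $[0,1-e^{-2t}]$.

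Let $y=\log\frac{x}{1-x}$, with $y=-\infty$ at $x=0$. Whenever $x>0$ we have $\dot y\ge1$. Every trajectory therefore satisfies $\int_{T/2}^T|y|\,dt\ge T^2/16$.

Since $\int_0^1e^{|y|/2}dx\le3$, we can apply (1) with $f$ proportional to $e^{|y|/2}$. For $T\ge1$ and every $\mathbb P$, averaging over $[T/2,T]$ gives
$$
\sup_{0<t\le T}D_1(\mu_t|R_t)\ge\frac T{16}-\log6 .
$$
Thus the upper bounds of Theorem III.1 do not extend to the full control-affine class of [1].

## V. Conclusion

Exact uniformity is available at any one time, but not in general along the reachable tube. Under Assumption 1, the worst-case loss in the $L_2$ penalty of [1] is $d!$, up to a factor exponential in $d$, however long the horizon. For Shannon entropy, the leading term of the worst-case deficit is $\frac d2\log(md)$.

Two questions remain open. For the $L_2$ penalty with few inputs, our bounds on $\Pi_2(d,m)$ differ by up to a factor of two in the leading term. Also, the upper bounds are existence results, and we have not shown that a particle method attains them.

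## Appendix

### Passage to Continuous Time

We complete the proof of the upper bounds in Theorem III.1. Fix $\alpha\in\{1,\infty\}$, and let $\beta$ be the corresponding bound in Proposition III.4. Apply that proposition to the matrices (3) on the grid of $2^k$ equal intervals. This gives a law $\mathbb P_k$ on piecewise constant admissible controls. The space $\mathcal U$ is compact and metrizable in the weak topology, so a subsequence of $\mathbb P_k$ converges narrowly to some $\mathbb P$.

Let $t\in(0,T]$ be a dyadic multiple of $T$, with grid index $j=j(k)$. Uniformly for $|q|=1$,
$$
h_{K_j}(q)=\sum_{i\le j}h_U(G_i^\top q)\longrightarrow\int_0^th_U(B^\top e^{-A^\top s}q)\,ds .
$$
Hence the convex sets $e^{At}K_j\subset R_t$ converge to $R_t$ in Hausdorff distance, and so in volume. It follows that
$$
D_\alpha\big((E_t)_\#\mathbb P_k\,\big|\,R_t\big)\le\beta+\log\frac{\lambda(R_t)}{\lambda(e^{At}K_j)}=\beta+o(1).
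$$
The map $E_t$ is weakly continuous, so lower semicontinuity gives $D_\alpha(\mu_t|R_t)\le\beta$.

Both $\mu_t$ and the uniform law on $R_t$ are narrowly continuous in $t>0$. A second use of lower semicontinuity extends the bound to all $t\in(0,T]$. The case $\alpha=2$ follows from $D_2\le D_\infty$. ∎
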